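# The Error of Variable Drift Analysis for the (1+λ) EA on OneMax for All Population Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract** The variable drift theorem bounds the expected runtime of the (1+λ) EA on OneMax by the sum $I$ of the inverse drifts. Gießen and Witt proved that the relative error of this bound is $O(n^{-1/3}\ln n)$ for mutation probability $p=c/n$ if $c$ and $\lambda$ are constant. For $c=\lambda=1$, Hwang and Witt identified the absolute error as $(e/2)\ln n+O(1)$.

We allow every population size and every starting point. For all $p\le 1/2$, we show that the expected runtime lies between $(1-\theta)I-1-\ln n$ and $I$, where $\theta\le 2p$ and $\theta=O(n^{-1/2})$.

For $p\le n^{-1/2-\varepsilon}$ with fixed $\varepsilon>0$, we determine the error of $I$ up to $O(1+1/\Lambda)$, where $\Lambda=\lambda(1-p)^n$. For constant $c$, this expresses the expected runtime through the drift up to an additive constant that is independent of $n$ and $\lambda$. The exponent $1/2$ in the condition on $p$ cannot be lowered.

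**Keywords** Runtime Analysis; Drift Analysis; Populations; Mutation

## 1 Introduction

Runtime results for evolutionary algorithms (EAs) have become steadily more precise, and the function OneMax has usually been the first test case. The expected runtime of the (1+1) EA on this function has order $n\ln n$ [DJW02], with leading constant $e^c/c$ for mutation probability $c/n$ and constant $c$ [Wit13]. For $c=1$, Hwang et al. [HPR⁺18] found a full asymptotic expansion. Less is known for offspring populations whose size $\lambda$ grows with $n$. The order of the runtime of the (1+λ) EA is due to Doerr and Künnemann [DK15], and the leading constants for constant $c$ are due to Gießen and Witt [GW15].

A finer description is available in terms of the drift $\Delta(i)$, the expected progress at distance $i$ from the optimum. Let $I(k)=\sum_{i=1}^k1/\Delta(i)$. Gießen and Witt [GW18, Theorem 3] showed for constant $c$ and $\lambda$ that the runtime $T$ from initial distance $k$ satisfies
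$$(1-O(n^{-1/3}\ln n))\,I(k)\le E(T\mid X_0=k)\le I(k).$$
The work closest to ours is by Hwang and Witt [HW19], who considered $c=\lambda=1$ and $k=\lfloor n/2\rfloor$. They bounded the difference between $I(k)$ and the expected runtime by $4e^{7/2}\ln n$, and by a comparison with [HPR⁺18] they showed that it equals $(e/2)\ln n+O(1)$. They remark that their analysis extends to other constants $c$. It is also remarked in [GW18] that logarithmic $c$ and $\lambda$ can be handled with weaker error bounds.

We are not aware of such a result for larger populations or mutation rates. These are of interest because large populations can profit from rates well above $1/n$ [BLS14]. Optimal fitness-dependent rates for large $\lambda$ have been computed numerically in [BD20].

This paper removes the restriction on $\lambda$ and proves two results. The first is a non-asymptotic bound for all $p\le1/2$. In the setting of [GW18], it reduces the relative error to $O(1/n)$. The second identifies the error for $p\le n^{-1/2-\varepsilon}$ as a sum of three logarithmic terms, up to $O(1+1/\Lambda)$. For example, if $p=c/n$ with constant $c$, then uniformly in $\lambda\ge1$ and $1\le k\le n$,
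$$E(T\mid X_0=k)=I(k)-\frac{e^c}{2\lambda}\ln k-\frac12\ln\min\{k,1+\log_n\lambda\}-\frac12\ln(1+\Delta(k))+O(1).$$
The first correction generalizes the term found by Hwang and Witt. The other two are bounded for constant $\lambda$ and dominate for large $\lambda$. In the single case $c=\lambda=1$, the expansion in [HPR⁺18] remains more precise than ours.

Section 2 introduces the algorithm and writes the error of variable drift as a weighted sum of overshoots. Section 3 proves the bound for all $p\le1/2$. Section 4 determines the error and shows that the exponent in its range of validity is optimal. Section 5 specializes the result to rates $c/n$ and discusses the choice of the mutation rate.

## 2 Preliminaries

### 2.1 Algorithm

As in [GW18], we minimize $\mathrm{OneMax}(x)=x_1+\dots+x_n$ and measure time in generations. We always assume $0<p\le1/2$.

**Algorithm 1** (1+λ) EA

1. Choose a parent $x\in\{0,1\}^n$.
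2. Independently create $\lambda$ offspring, each by flipping every bit of $x$ independently with probability $p$.
3. Replace $x$ by a best offspring unless that offspring is worse than $x$. Go to step 2.

Let $X_t$ be the number of one-bits of the parent after $t$ generations, and let $T=\min\{t\mid X_t=0\}$. Unless stated otherwise, $X_0=k\ge1$ is fixed. We write $z^+=\max\{z,0\}$, $\ln^+z=(\ln z)^+$ and
$$q=(1-p)^n,\qquad \Lambda=\lambda q,\qquad \rho=p/(1-p)\in[p,2p].$$
Thus $\Lambda$ is the expected number of offspring that equal their parent.

Suppose the parent has $i$ one-bits. An offspring flips $A$ one-bits and $B$ zero-bits, where
$$\Pr(A=l,\,B=j)=q\binom il\binom{n-i}j\rho^{l+j}.\tag{1}$$
Its *gain* is $Z_i=A-B$. The progress $D_i$ of the generation is the maximum of $0$ and $\lambda$ independent copies of $Z_i$. We put
$$\Delta(i)=E(D_i),\qquad s(i)=\Pr(D_i\ge1),\qquad w(i)=\Delta(i+1)-\Delta(i).$$
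With $\varphi(z)=1-(1-z)^\lambda$, we have $\Pr(D_i\ge m)=\varphi(\Pr(Z_i\ge m))$ for $m\ge1$, and
$$\frac{\lambda z}{1+\lambda z}\le1-e^{-\lambda z}\le\varphi(z)\le\lambda z.\tag{2}$$

### 2.2 A Drift Identity

The variable drift theorem [Joh10, MRC09] rests on the fact that the potential $I(X_t)$ has drift at least $1$ if $\Delta$ is non-decreasing. Hwang and Witt [HW19] estimate the excess of this drift over $1$ state by state. We regroup the same excess according to the levels that a step crosses.

For $1\le i\le k$, let $T_i=\min\{t\mid X_t\le i\}$ and call $R_i=i-X_{T_i}$ the *overshoot* at level $i$. In particular, $R_k=0$. Drift theorems involving the overshoot at a single target appear in [BDDV22]. We need all levels at once, and define
$$\delta(i)=\frac1{\Delta(i)}-\frac1{\Delta(i+1)},\qquad \Gamma(x,y)=\sum_{i=x}^{y-1}\delta(i)E(R_i).$$

**Theorem 1 (Variable Drift, Exact Form)** *Let $(X_t)_{t\ge0}$ be a non-increasing Markov chain on $\{0,\dots,n\}$ with $X_0=k$ and drift $\Delta(i)>0$ for all $i\ge1$. Then*
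$$E(T)=I(k)-\Gamma(1,k).$$
*More generally, for $1\le h\le k$ and $Y_t=\min\{X_t,h\}$,*
$$\Gamma(1,h)=I(h)-E\Bigl(\sum_{t<T}\frac{Y_t-Y_{t+1}}{\Delta(Y_t)}\Bigr).\tag{3}$$

*Proof.* For $0\le y\le x$ with $x\ge1$,
$$I(x)-I(y)-\frac{x-y}{\Delta(x)}=\sum_{j=y+1}^x\sum_{i=j}^{x-1}\delta(i)=\sum_{y<i<x}(i-y)\delta(i).$$
Insert $x=Y_t$ and $y=Y_{t+1}$, and sum over $t<T$, noting that $T$ is almost surely finite. For each $1\le i<h$, exactly one $t$ satisfies $Y_{t+1}\le i<Y_t$, and then $i-Y_{t+1}=R_i$. This proves (3). For $h=k$, the expectation in (3) equals $\sum_{t\ge0}\Pr(t<T)=E(T)$. □

We will also use the case $y=0$ of the identity in this proof:
$$\sum_{i=1}^{x-1}i\,\delta(i)=I(x)-\frac{x}{\Delta(x)}.\tag{4}$$

## 3 Bounding the Error for All Population Sizes

For unrestricted $\lambda$, the relative error of $I(k)$ need not be small. If $\lambda\to\infty$ with $n$ and $p$ fixed, then $E(T)\to1$, whereas $I(k)$ tends to the harmonic number $H_k$. The following theorem shows that an additive logarithm accounts for this effect.

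**Theorem 2** *There is an absolute constant $K$ such that for all $n,\lambda\ge1$, $0<p\le1/2$ and $1\le k\le n$, the (1+λ) EA on OneMax satisfies*
$$(1-\theta)\,I(k)-1-\ln^+\Delta(k)\;\le\;E(T\mid X_0=k)\;\le\;I(k),\qquad\text{where }\theta=\min\Bigl\{2p,\frac K{np}\Bigr\}.$$
*If $\lambda=1$, then also $E(T\mid X_0=k)\ge(1-p)I(k)$.*

Note that $\theta\le\sqrt{2K/n}$. For constant $c$ and $\lambda$, we have $\Delta(k)=O(1)$ and $I(k)=\Omega(n)$, so the relative error is $O(1/n)$. For $c=\lambda=1$, the absolute error is at most $I(k)/n\le eH_k$.

The proof uses three helper lemmas. The first extends the monotonicity of the drift [GW18, Lemma 4] and adds two smoothness estimates for Section 4. Given a parent with $i$ one-bits, let $N_i$ be the largest number of one-bits flipped by an offspring of positive gain, or $0$ if there is no such offspring. Clearly $D_i\le N_i\le i$.

**Lemma 3** *For $1\le i<n$, the variable $D_{i+1}$ stochastically dominates $D_i$, and*
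$$0\le w(i)\le\frac{2E(N_{i+1})}{i+1}\le2,\qquad |w(i)-w(i-1)|\le\frac{8E(N_{i+1}^2)}{i(i+1)}.$$

*Proof.* Condition on the sets $M_1,\dots,M_\lambda$ of flipped positions, and put $M_0=\emptyset$. If $S$ is the set of one-bits of the parent, the progress is
$$D(S)=\max_{0\le j\le\lambda}\bigl(|M_j\cap S|-|M_j\setminus S|\bigr).$$
Let $W(S)=M_j\cap S$ for the least maximizing index $j$. Removing an element $x$ from $S$ lowers the $j$-th gain by $2$ if $x\in M_j$, and leaves it unchanged otherwise. Hence $0\le D(S)-D(S-x)\le2$, which gives the domination. Moreover,
$$x\notin W(S)\quad\Longrightarrow\quad D(S-x)=D(S)\ \text{ and }\ W(S-x)=W(S).\tag{5}$$

Fix $S$ with $|S|=i+1$ and let $N$ be the corresponding value of $N_{i+1}$. A gain that is positive for $S-x$ is positive for $S$, so $W(S)$ and $W(S-x)$ have at most $N$ elements each. Choose distinct $x,y\in S$ uniformly at random. By (5), $D(S)\ne D(S-x)$ has probability at most $N/(i+1)$. This proves the bound on $w(i)$.

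Next, let $Q=D(S)-D(S-x)-D(S-y)+D(S-x-y)$. Then $|Q|\le2$, and the unconditional mean of $Q$ is $w(i)-w(i-1)$. By (5), $Q=0$ if $y\notin W(S)\cup W(S-x)$, and likewise with $x$ and $y$ exchanged. In particular, $Q=0$ if $x,y\notin W(S)$. So $Q\neq0$ requires, up to this exchange, that $x\in W(S)$ and $y\in W(S)\cup W(S-x)$. The probability of this is at most $2\cdot\frac N{i+1}\cdot\frac{2N}i$. □

Let $F_x(j)$ be the probability that an offspring of a parent with $x$ one-bits has at most $j$ one-bits. The corresponding probability for the best offspring is $G_x(j)=\varphi(F_x(j))$. The next lemma uses classical arguments from total positivity [Kar68]. The monotonicity of $F_x(j)$ in $x$ is known from [Wit13, Lemma 6.1].

**Lemma 4** *The ratio $F_x(j-1)/F_x(j)$ is non-decreasing in $j\ge0$. For $0\le j\le i$, each of $F_x(j)$, $F_x(j)/F_x(i)$ and $G_x(j)/G_x(i)$ is non-increasing in $x\in\{0,\dots,n\}$.*

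*Proof.* Let $F$ be the distribution function of a sum of independent Bernoulli variables with parameters in $(0,1)$, and put $r_j=F(j-1)/F(j)$. Then $r_j$ is non-decreasing. This is clear for the empty sum. Adding a variable with parameter $\pi$ keeps $r_0=0$ and, for $j\ge1$, replaces $r_j$ by
$$\frac{(1-\pi)F(j-1)+\pi F(j-2)}{(1-\pi)F(j)+\pi F(j-1)}\in[r_{j-1},r_j].$$
This proves the first claim.

Now take parents with $x$ and $x+1$ one-bits that differ in one position. Let $F$ describe the number of one-bits of the offspring in the other positions. Then
$$\frac{F_{x+1}(j)}{F_x(j)}=\frac{p+(1-p)r_j}{1-p+pr_j}.$$
Since $p\le1/2$, this is at most $1$ and non-decreasing in $j$. The claims on $F_x(j)$ and $F_x(j)/F_x(i)$ follow.

Finally, $\psi(y)=\ln\varphi(e^y)$ is increasing and concave on $(-\infty,0]$, because
$$\psi'(y)=\lambda\Big/\sum_{l=0}^{\lambda-1}(1-e^y)^{-l}\qquad(y<0).$$
The number $\ln(G_x(i)/G_x(j))$ is the increment of $\psi$ over $[\ln F_x(j),\ln F_x(i)]$. As $x$ grows, the right end of this interval does not increase and its length does not decrease. Hence the increment does not decrease. □

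We now bound overshoots by conditioning on the last state above a level, as Doerr and Kötzing do for visit probabilities [DK21, Lemma 10]. Let
$$\mu(i)=E(D_{i+1}-1\mid D_{i+1}\ge1)=\sum_{j=0}^{i-1}\frac{G_{i+1}(j)}{G_{i+1}(i)},$$
and let $\mu_1(i)$ be the same quantity for $\lambda=1$.

**Lemma 5** *For $1\le i<k$,*

*(i) $(1-E(R_{i+1}))\,\mu(i)\le E(R_i)\le\mu(i)$,*

*(ii) $s(i+1)\,\mu(i)\le\Delta(i)$,*

*(iii) $(1-s(i+1))\,\mu(i)\le\mu_1(i)\le pi$.*

*Proof.* Given that $x$ is the last state above $i$, the mean of $R_i$ is $\sum_{j<i}G_x(j)/G_x(i)$. By Lemma 4, this is largest for $x=i+1$, where it equals $\mu(i)$. This case occurs exactly if $R_{i+1}=0$, which has probability at least $1-E(R_{i+1})$. This proves (i). For (ii), Lemma 4 gives
$$s(i+1)\mu(i)=\sum_{j<i}G_{i+1}(j)\le\sum_{j<i}G_i(j)=\Delta(i).$$

For (iii), condition on the index of the first offspring with positive gain. Its gain minus one has mean $\mu_1(i)$. The later offspring are unconditioned, so they increase the expected progress by at most $E((D_{i+1}-1)^+)=s(i+1)\mu(i)$. Hence $\mu(i)\le\mu_1(i)+s(i+1)\mu(i)$.

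To bound $\mu_1(i)$, condition on $B$ and on the position of the $(B+1)$-st flipped one-bit. Then $Z_{i+1}-1$ counts the flips among the later one-bits. There are at most $i$ of these, and each flips with probability $p$. □

*Proof of Theorem 2.* By Lemma 3, $\delta(i)\ge0$, so Theorem 1 gives the upper bound. For $\lambda=1$, Lemma 5 and (4) give $\Gamma(1,k)\le pI(k)$.

For general $\lambda$, abbreviate $s=s(i+1)$. Lemma 5 yields
$$E(R_i)\le(1-s^2)\mu(i)+s^2\mu(i)\le2(1-s)\mu(i)+s\Delta(i).\tag{6}$$
Since $s\le\min\{1,\Delta(i+1)\}$, the last term contributes to $\Gamma(1,k)$ at most
$$\sum_{i=1}^{k-1}w(i)\min\Bigl\{1,\frac1{\Delta(i+1)}\Bigr\}\le\int_0^{\Delta(k)}\min\{1,1/z\}\,\mathrm dz\le1+\ln^+\Delta(k).$$
The other term is at most $2pi$, so by (4) it contributes at most $2pI(k)$. This proves the bound with $2p$ in place of $\theta$.

For the bound with $K/(np)$, we may assume that $p\ge n^{-1/2}$ and that $n$ is large, since otherwise $2p\le K/(np)$ for suitable $K$. Let $h=\lfloor\sqrt n/4\rfloor$. For $1\le j\le i<h$, the $\mathrm{Bin}(n,p)$ probabilities of $j-1$ and $j$ have ratio
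$$\frac{j}{(n-j+1)\rho}\le r:=\frac{2i}{np}\le\frac12.$$
Hence $F_0(j-1)\le rF_0(j)$, and Lemma 4 gives $\mu_1(i)\le\sum_{j<i}F_0(j)/F_0(i)\le2r$. For $i<h$, the term $2(1-s)\mu(i)$ in (6) is therefore at most $8i/(np)$.

If $s(h)\ge1-1/n$, the same estimate holds for $i\ge h$ because $\mu(i)\le i$, and we finish as before. Otherwise (2) gives $\lambda\Pr(Z_h\ge1)\le\ln n$. By (1), (2) and $n\rho^2\ge1$,
$$\Delta(h)\ge s(h)\ge\frac{\Lambda}{1+\ln n}\binom h6\binom{n-h}5\rho^{11}\ge n^2\Lambda\rho\ge n^2\Delta(1).$$
In this case, all levels $i\ge h$ together contribute at most $n/\Delta(h)\le I(k)/n$ to $\Gamma(1,k)$. In both cases the claimed bound holds with $9/(np)$ in place of $\theta$. □

The limit $\lambda\to\infty$ shows that the coefficient of $\ln^+\Delta(k)$ is optimal. A relative error of order $\theta$ is also attained, for every $p$ and every $n\ge2$. Indeed, for $\lambda=1$ and $k=2$, equation (1) gives $E(R_1)=\rho/(2+\rho+(n-2)\rho^2)=\Theta(\theta)$. It also gives $\Delta(2)\ge2\Delta(1)$, so $\delta(1)\ge I(2)/3$.

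## 4 Determining the Error

We now evaluate $\Gamma(1,k)$. Three mechanisms contribute to it. While improvements are rare, the error comes mainly from steps of length two. When they are frequent, the steps are concentrated, and the overshoot averages half a step. Finally, a very large population skips the last levels entirely. The relevant scales are
$$a=1+\frac{\ln^+\Lambda}{\ln(1/p)}\qquad\text{and}\qquad b=\frac1{np^2}.$$

**Theorem 6** *Fix $\varepsilon>0$. For all $n\ge n_0(\varepsilon)$, $\lambda\ge1$, $0<p\le n^{-1/2-\varepsilon}$ and $1\le k\le n$, the (1+λ) EA on OneMax satisfies*
$$E(T\mid X_0=k)=I(k)-\frac{\ln\min\{k,b\}}{2\Lambda}-\frac{\ln\min\{k,a\}}2-\frac{\ln(1+\Delta(k))}2+O\Bigl(1+\frac1\Lambda\Bigr).$$
*The implicit constant depends only on $\varepsilon$.*

Until the end of the proof, we work under these assumptions, and implicit constants depend only on $\varepsilon$. Put
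$$\gamma=\frac{\varepsilon}{1+2\varepsilon},\qquad\sigma=1+\ln^+(1/\Lambda).$$
Then $p^{1-2\gamma}\sqrt n\le1$, $p^{2\gamma}\le n^{-\varepsilon}$ and $\sigma^6=O(1+1/\Lambda)$.

### 4.1 Estimating a single generation

**Lemma 7** *For $1\le i\le n$, we have $E(N_i^2)=O(a^2+p^{2\gamma}i)$.*

*Proof.* Let $z=p^{-\gamma}\ge e$ and $y=\sqrt{n/i}\ge1$. For $m>0$, a union bound and Markov's inequality give
$$\Pr(N_i\ge m)\le\lambda E(z^{A-m}y^{A-B})=\Lambda z^{-m}(1+\rho zy)^i(1+\rho/y)^{n-i}\le\Lambda z^{-m}e^{\rho(z+1)\sqrt{ni}}.$$
Here $\Lambda\le z^{a/\gamma}$ and $\rho(z+1)\sqrt n\le4p^\gamma$. Hence $\Pr(N_i\ge a/\gamma+4p^\gamma\sqrt i+j)\le e^{-j}$ for all $j\ge0$. □

**Lemma 8** *For $1\le i\le n$, we have $E((D_i-\Delta(i))^4)=O(\sigma^4)$.*

*Proof.* By the triangle inequality in $L^4$, it suffices to bound the fourth moment about any one point. Put $L=\ln\lambda$, $c=np$ and $f(m)=\Pr(Z_i\ge m)$. Then
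$$c\le-\ln q\le L+\sigma\qquad\text{and}\qquad f(m)\le E(e^{A-m})\le e^{2c-m}.$$
For $\lambda<16$, this gives $E(D_i^4)=O(\sigma^4)$.

Let $\lambda\ge16$. Let $m_0$ and $m_1$ be the least integers with $f(m_0)\le\lambda^{-1/2}$ and $f(m_1)\le1/\lambda$. Since $f(-\lceil2c\rceil)\ge\Pr(B\le2c)\ge1/2$,
$$-\lceil2c\rceil<m_0\le m_1\le2c+L+1=O(\sigma L).$$
Thus $f$ drops by a factor of at least $\sqrt\lambda/2\ge e^{L/4}$ within the $O(\sigma L)$ steps from $-\lceil2c\rceil$ to $m_0$. By Lemma 4, $f(m+1)/f(m)$ is non-increasing as long as $f(m)>0$. Hence $f(m+1)\le e^{-\beta}f(m)$ for all $m\ge m_0$, where $\beta=\Omega(1/\sigma)$.

Let $Z^*$ be the largest of the $\lambda$ gains, so that $D_i=(Z^*)^+$. By (2), $\Pr(Z^*\ge m)\le\lambda f(m)$ and $\Pr(Z^*<m)\le1/(\lambda f(m))$. For integers $j\ge0$, we obtain
$$\Pr(Z^*\ge m_1+j)\le e^{-\beta j},\qquad\Pr(Z^*<m_1-1-j)\le e^{-\beta j}+\lambda^{-1/2}.$$
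The two terms in the last bound cover the cases $m_1-1-j\ge m_0$ and $m_1-1-j<m_0$. As $D_i$ cannot fall below $m_1^+$ by more than $m_1^+=O(\sigma L)$,
$$E((D_i-m_1^+)^4)=O\bigl(1+\beta^{-4}+(\sigma L)^4e^{-L/2}\bigr)=O(\sigma^4).\qquad\square$$

### 4.2 Summing the overshoots

We split the levels at two points.

- Let $v$ be the largest $i\in\{1,\dots,k\}$ with $s(i)<1/2$, or $v=1$ if there is none.
- Let $u$ be the least $i\in\{1,\dots,k\}$ with $s(i)\ge1/2$ and $i\ge a^2p^{-2\gamma}$, or $u=k$ if there is none.

Since $s$ is non-decreasing, $1\le v\le u\le k$.

**Lemma 9** $\displaystyle\Gamma(1,v)=\frac{\ln\min\{k,b\}}{2\Lambda}+O(1+1/\Lambda)$.

*Proof.* Put $\eta=np^2+p+\Lambda p$ and $h=\min\{v,\lceil1/\eta\rceil\}$. From (1) and $\binom i{l+j}\le\binom il i^j$, we get for $l\ge1$
$$q\binom il\rho^l\le\Pr(Z_i=l)\le q\binom il\rho^le^{in\rho^2}.$$
Let $m\in\{1,2\}$. We have $(l-m+1)^+\le\binom lm$ and $\sum_l\binom lm\binom il\rho^l=\binom im\rho^m(1+\rho)^{i-m}$. Consequently,
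$$\varphi\Bigl(q\binom im\rho^m\Bigr)\le\Pr(D_i\ge m)\le E((D_i-m+1)^+)\le\Lambda\binom im\rho^me^{i\rho+in\rho^2}.$$
If $i\eta=O(1)$, then $\Lambda\binom im\rho^m=O(i\eta)$. By (2), both middle terms are then $\Lambda\binom im\rho^me^{O(i\eta)}$. In this range, therefore,
$$\Delta(i)=\Lambda\rho i\,e^{O(i\eta)},\qquad\mu(i)=\frac{E((D_{i+1}-1)^+)}{s(i+1)}=\frac{\rho i}2e^{O(i\eta)}.\tag{7}$$

*Levels below $h$.* Suppose $h\ge2$, so that $h\eta\le2$. For $i<h$, Lemma 5(i) and (7) give first $E(R_{i+1})=O(i\eta)$ and then $E(R_i)=\frac{\rho i}2(1+O(i\eta))$. By (4), (7) and summation by parts,
$$\sum_{i<h}i\,\delta(i)=\frac{\ln h+O(1)}{\Lambda\rho},\qquad\sum_{i<h}i^2\delta(i)\le\sum_{i\le h}\frac{2i}{\Delta(i)}=O\Bigl(\frac h{\Lambda\rho}\Bigr).$$
Hence $\Gamma(1,h)=(\ln h+O(1))/(2\Lambda)$. This also holds for $h=1$.

*Levels from $h$ to $v$.* Suppose $h<v$, so that $h\eta\ge1$. For $i\le v$, put $f=\Pr(Z_i\ge1)$. Since $s(i)<1/2$, (2) gives $\lambda f<1$ and $\Delta(i)\ge\lambda f/2$. The outcomes $(1,0)$, $(2,0)$, $(2,1)$ and $(3,0)$ of $(A,B)$ show that
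$$\lambda f\ge\Lambda\Bigl(i\rho+\binom i2\rho^2+\binom i2\frac{n-2}3\rho^3\Bigr)=\Omega\bigl(\Lambda p\,(p+np^2)\,i^2\bigr).$$
Also $\lambda f\ge(\lambda f)^2\ge(\Lambda pi)^2$. Thus $\Delta(i)=\Omega(\Lambda p\eta i^2)$. Lemma 5 gives $E(R_i)\le2pi$ for $i<v$, and so
$$\Gamma(h,v)\le2p\Bigl(\frac h{\Delta(h)}+\sum_{i=h+1}^v\frac1{\Delta(i)}\Bigr)=O\Bigl(\frac1{\Lambda\eta h}\Bigr)=O(1/\Lambda).$$

*The size of $h$.* Let $\kappa=\min\{k,b\}$. Since $1/\eta\le b$ and $b\ge1$, we have $h\le2\kappa$. Conversely, $h=\Omega(\min\{k,1/\eta\})$. This needs proof only if $v<\min\{k,1/\eta\}$, and then (7) gives $1/2\le\Delta(v+1)=O(\eta v)$. Finally, $\kappa\le\sqrt{nb}=1/p$ implies $\eta\kappa\le2+\Lambda$. Hence $|\ln h-\ln\kappa|\le\ln(2+\Lambda)+O(1)$. After division by $\Lambda$, this is $O(1+1/\Lambda)$. □

**Lemma 10** *Both $\Gamma(v,u)$ and $\ln(1+\Delta(u))$ equal $\ln\min\{k,a\}+O(\sigma)$.*

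*Proof.* Let $h=\max\{1,\min\{k,\lfloor a/2\rfloor\}\}$. Then $h=\Theta(\min\{k,a\})$ and $h\le u$.

If $u\ge2$, then $u-1<a^2p^{-2\gamma}$ or $s(u-1)<1/2$. In the first case, $\Delta(u-1)=O(a)$ by Lemma 7. In the second case, $\Pr(D_{u-1}=0)>1/2$, so $\Delta(u-1)=O(\sigma)$ by Lemma 8. Together with $w\le2$ and $\Delta(u)\le u\le k$, this gives
$$\Delta(u)=O(\sigma h),\tag{8}$$
which also holds for $u=1$.

For $v\le i<u$, we have $\Delta(i+1)\ge s(i+1)\ge1/2$, and Lemma 5 gives $E(R_i)\le2\Delta(i)$. Hence, for $v\le x\le u$,
$$0\le\Gamma(x,u)\le\sum_{i=x}^{u-1}\frac{6w(i)}{1+\Delta(i+1)}\le6\ln\frac{1+\Delta(u)}{1+\Delta(x)}.\tag{9}$$
If $h=1$, the lemma follows from (8) and (9) with $x=v$.

Let $h\ge2$. Then $a\ge2h$ and $\Lambda=p^{1-a}$. From a state $1\le i\le h$, a generation misses the optimum with probability
$$1-\varphi(q\rho^i)\le\frac1{\Lambda\rho^i}\le p^{h-1}\le\frac1h.$$
It follows that $v=1$, that $E(T-T_h)\le2$, and that $(1-1/h)i\le\Delta(i)\le i$ for $i\le h$. In particular, $I(h)=\ln h+O(1)$. The sum in (3) has at most $1+T-T_h$ non-zero terms, each at most $2$. Therefore $\Gamma(1,h)=\ln h+O(1)$.

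As $\Delta(h)\ge h/2$, (8) and (9) give $\Gamma(h,u)=O(\sigma)$ and $\ln(1+\Delta(u))=\ln h+O(\sigma)$. □

Above level $u$, the steps can be almost deterministic, so we do not estimate individual overshoots. Instead we use that $R_i$ is a sawtooth function of $i$, an observation that also underlies Lorden's inequality for random walks [Lor70]. The weights $\delta(i)$ vary slowly enough to average out the sawtooth.

**Lemma 11** $\displaystyle\Gamma(u,k)=\frac12\ln\frac{1+\Delta(k)}{1+\Delta(u)}+O(\sigma^6)$.

*Proof.* We may assume $u<k$. For $u\le i<k$, the definition of $u$ and Lemmas 3 and 7 give
$$\tfrac12\le\Delta(i)=O(p^\gamma\sqrt i),\qquad w(i)=O(p^\gamma/\sqrt i),\qquad|w(i)-w(i-1)|=O(p^{2\gamma}/i).\tag{10}$$
In particular,
$$\sum_{i=u}^{k-1}\bigl(w(i)^2+|w(i)-w(i-1)|\bigr)=O(n^{-\varepsilon}\ln n)=O(1).\tag{11}$$

*The crossing step.* Let $C_i=X_{T_i-1}-X_{T_i}$ be the length of the step that first reaches a state at most $i$. We claim that
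$$E((C_i-\Delta(i))^2)=O(\sigma^6)\qquad(u\le i<k).\tag{12}$$
If $V(x)$ is the expected number of generations spent in state $x$, the left-hand side equals
$$\sum_{x=i+1}^kV(x)\,E\bigl((D_x-\Delta(i))^2\,\mathbf 1\{D_x\ge x-i\}\bigr).\tag{13}$$
Split this sum into the blocks $J_j=\{x\le k\mid j\Delta(i)<x-i\le(j+1)\Delta(i)\}$, $j\ge0$. For $x>i$, Lemma 3, the Paley–Zygmund inequality and Lemma 8 give
$$\Pr(D_x\ge\Delta(i)/2)\ge\frac{\Delta(i)^2}{4E(D_i^2)}=\Omega(\sigma^{-2}).$$
Two such steps suffice to leave a block. Hence $\sum_{x\in J_j}V(x)=O(\sigma^2)$.

For $x\in J_j$ and large $n$, (10) shows that
$$0\le\Delta(x)-\Delta(i)\le(j+1)\,O(p^{2\gamma})\le(j+1)/8.$$
For $j\le2$, the expectation in (13) is therefore $O(\sigma^2)$. For $j\ge3$, the event $D_x\ge x-i$ implies $D_x-\Delta(i)\ge(j-1)/2\ge(j+1)/4$, and thus
$$D_x-\Delta(x)\ge\tfrac12(D_x-\Delta(i))\ge(j+1)/8.$$
On this event, $(D_x-\Delta(i))^2\le256\,(D_x-\Delta(x))^4/(j+1)^2$. By Lemma 8, the expectation in (13) is $O(\sigma^4/(j+1)^2)$. Summing over $j$ proves (12).

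*Averaging the sawtooth.* Put $U_i=R_i(C_i-R_i)/2$ for $i<k$, and $U_k=0$. If $R_i\le C_i-2$, then $C_{i+1}=C_i$ and $R_{i+1}=R_i+1$. Otherwise $R_i=C_i-1$ and $R_{i+1}=0$. In both cases $U_{i+1}=(R_i+1)(C_i-R_i-1)/2$, so
$$R_i=\frac{C_i-1}2+U_i-U_{i+1}.$$
Summation by parts yields
$$\Gamma(u,k)=\sum_{i=u}^{k-1}\delta(i)\frac{E(C_i)-1}2+\delta(u)E(U_u)+\sum_{i=u+1}^{k-1}(\delta(i)-\delta(i-1))E(U_i).\tag{14}$$

By (12), $0\le E(U_i)\le E(C_i^2)=O(\sigma^6\Delta(i)^2)$. We have $\delta(u)\Delta(u)^2\le w(u)\le2$. For $u<i<k$,
$$\delta(i)-\delta(i-1)=\frac{w(i)-w(i-1)}{\Delta(i)\Delta(i+1)}-\frac{w(i-1)\,(w(i)+w(i-1))}{\Delta(i-1)\Delta(i)\Delta(i+1)}.$$
So (11) gives $\sum_{u<i<k}|\delta(i)-\delta(i-1)|\,\Delta(i)^2=O(1)$. The last two terms of (14) are thus $O(\sigma^6)$.

By (12) and $\sum_{i=u}^{k-1}\delta(i)\le2$, the first term of (14) equals $\frac12\sum_{i=u}^{k-1}w(i)/\Delta(i+1)+O(\sigma^3)$. Moreover,
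$$0\le\ln\frac{\Delta(i+1)}{\Delta(i)}-\frac{w(i)}{\Delta(i+1)}\le\frac{w(i)}{\Delta(i)}-\frac{w(i)}{\Delta(i+1)}\le4w(i)^2.$$
With (11), we obtain $\Gamma(u,k)=\frac12\ln(\Delta(k)/\Delta(u))+O(\sigma^6)$. Since $\Delta(u)\ge1/2$, replacing $\Delta$ by $1+\Delta$ changes this by $O(1)$. □

*Proof of Theorem 6.* Lemmas 9, 10 and 11 give
$$\Gamma(1,k)=\frac{\ln\min\{k,b\}}{2\Lambda}+\ln\min\{k,a\}+\frac{\ln(1+\Delta(k))-\ln\min\{k,a\}}2+O(1+1/\Lambda).$$
Now apply Theorem 1. □

### 4.3 Larger mutation rates

**Proposition 12** *For each fixed $0<\alpha<1/2$, the formula of Theorem 6 does not hold uniformly in $\lambda$ and $k$ for $p=n^{-\alpha}$.*

*Proof.* Choose $\xi\in(1,2)$ such that $\xi+(1-\alpha)j-\alpha i\ne0$ for all integers $i,j$. Let $\lambda=\lceil n^\xi/q\rceil$. Then $\Lambda\sim n^\xi$ and $a=O(1)$.

Fix $0\le j\le i$ and let $n\to\infty$. Since $np^2\to\infty$, (1) shows that the expected number of offspring with $j$ one-bits, from a parent with $i$ one-bits, is
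$$\Theta(\Lambda n^jp^{i+j})=\Theta(n^{\xi+(1-\alpha)j-\alpha i}).$$
By (2), with probability $1-o(1)$ the process therefore moves from $i$ to
$$g(i)=\max\{0,\lceil(\alpha i-\xi)/(1-\alpha)\rceil\}.$$
Put $r=\alpha/(1-\alpha)<1$. Then $ri-4\le g(i)\le ri$. For fixed $k$, the drifts $\Delta(i)$, $i\le k$, converge to $i-g(i)$, and $E(T\mid X_0=k)$ converges to the number of iterations of $g$ leading from $k$ to $0$. Hence
$$\lim_{n\to\infty}\bigl(I(k)-E(T\mid X_0=k)\bigr)=\Bigl(\frac1{1-r}-\frac1{\ln(1/r)}\Bigr)\ln k+O(1),$$
where the constant depends only on $\alpha$. The formula of Theorem 6 would give $\frac12\ln k+O(1)$. However, the coefficient above exceeds $1/2$, because $\ln(1/r)>2(1-r)/(1+r)$. Large $k$ gives a contradiction. □

## 5 Consequences for Mutation Rates

For the usual rates $c/n$, the error of variable drift takes an explicit form.

**Corollary 13** *Let $p=c/n$ for a constant $c>0$. Uniformly in $\lambda\ge1$ and $1\le k\le n$,*
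$$I(k)-E(T\mid X_0=k)=\frac{e^c}{2\lambda}\ln k+\frac12\ln\min\{k,1+\log_n\lambda\}+\frac12\ln(1+\Delta(k))+O(1).$$
*If the initial search point is uniformly random and $\lambda\le n^n$, then*
$$E(I(X_0))-E(T)=\frac{e^c}{2\lambda}\ln n+\frac12\ln(1+\log_n\lambda)+\frac12\ln\frac{\ln(\lambda+2)}{\ln\ln(\lambda+2)}+O(1).$$

*Proof.* We have $\Lambda=\lambda e^{-c}(1+O(1/n))$, $b=n/c^2$ and $a=\Theta(1+\log_n\lambda)$. So the first formula follows from Theorem 6. Its right-hand side is $O(\ln n)$ and $\Pr(X_0<n/4)\le e^{-n/8}$. For the second formula, it therefore suffices to show $\Delta(k)=\Theta(\ell)$ for $k\ge n/4$, where $\ell=\ln(\lambda+2)/\ln\ln(\lambda+2)$.

Note that $\ell=O(n)$ and $\ell\ln\ell=\Theta(\ln(\lambda+2))$. For $1\le m\le k$, (1) and a union bound give
$$\varphi\bigl(q\,(c/(4m))^m\bigr)\le\Pr(D_k\ge m)\le\lambda(ec/m)^m.$$
Let $K'$ be a sufficiently large constant. The upper bound is at most $2^{-m}$ for $m\ge K'\ell$. By (2), the lower bound is $\Omega(1)$ for $m=\lceil\ell/K'\rceil\le k$. □

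The error is thus $(e^c/(2\lambda))\ln n+O(1)$ for constant $\lambda$. It falls to $(\frac12+o(1))\ln\ln\ln n$ at $\lambda=\lceil\ln n\rceil$ and rises again to $(\frac12+o(1))\ln\ln n$ at $\lambda=n$.

Gießen and Witt [GW18] select mutation rates by minimizing an approximation of $I$. With the exact drift, this approach has a guarantee for all population sizes and all rates up to $1/2$. We indicate the mutation rate by a subscript.

**Corollary 14** *Fix any distribution of the initial search point and any set $P\subseteq(0,1/2]$. If $\hat p$ minimizes $E(I_p(X_0))$ over $p\in P$, then*
$$E_{\hat p}(T)\le(1+O(n^{-1/2}))\inf_{p\in P}E_p(T)+\ln n+O(1)$$
*as $n\to\infty$, uniformly in $\lambda$, $P$ and the initial distribution.*

*Proof.* For $n>2K$ and every $p\in P$, Theorem 2 gives
$$E_{\hat p}(T)\le E(I_{\hat p}(X_0))\le E(I_p(X_0))\le\frac{E_p(T)+1+\ln n}{1-\sqrt{2K/n}}.\qquad\square$$

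## Conclusions

By writing the error of variable drift as a weighted sum of overshoots, we have bounded it for the (1+λ) EA on OneMax for every $\lambda$ and every $p\le1/2$. For $p\le n^{-1/2-\varepsilon}$, we have determined it up to $O(1+1/\Lambda)$. This is an additive constant whenever $\Lambda=\Omega(1)$, which covers all rates $c/n$ with constant $c$.

Two questions remain open. One is the form of the error for rates near and above $n^{-1/2}$, where steps can shrink the distance by a constant factor. The other is to resolve the $O(1)$ term in Corollary 13 for growing $\lambda$.

## References

[BD20] Maxim Buzdalov and Carola Doerr. Optimal mutation rates for the (1+λ) EA on OneMax. In *Proc. of PPSN 2020*. Springer, 2020. arXiv:2006.11457.

[BDDV22] Maxim Buzdalov, Benjamin Doerr, Carola Doerr, and Dmitry Vinokurov. Fixed-target runtime analysis. *Algorithmica*, 84, 2022. arXiv:2004.09613.

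[BLS14] Golnaz Badkobeh, Per Kristian Lehre, and Dirk Sudholt. Unbiased black-box complexity of parallel search. In *Proc. of PPSN 2014*, pages 892–901. Springer, 2014.

[DJW02] Stefan Droste, Thomas Jansen, and Ingo Wegener. On the analysis of the (1+1) evolutionary algorithm. *Theoretical Computer Science*, 276:51–81, 2002.

[DK15] Benjamin Doerr and Marvin Künnemann. Optimizing linear functions with the (1+λ) evolutionary algorithm – different asymptotic runtimes for different instances. *Theoretical Computer Science*, 561:3–23, 2015.

[DK21] Benjamin Doerr and Timo Kötzing. Lower bounds from fitness levels made easy. In *Proc. of GECCO 2021*. ACM, 2021. Extended version: arXiv:2104.03372.

[GW15] Christian Gießen and Carsten Witt. Population size vs. mutation strength for the (1+λ) EA on OneMax. In *Proc. of GECCO 2015*, pages 1439–1446. ACM, 2015.

[GW18] Christian Gießen and Carsten Witt. Optimal mutation rates for the (1+λ) EA on OneMax through asymptotically tight drift analysis. *Algorithmica*, 80, 2018. doi:10.1007/s00453-017-0360-y.

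[HPR⁺18] Hsien-Kuei Hwang, Alois Panholzer, Nicolas Rolin, Tsung-Hsi Tsai, and Wei-Mei Chen. Probabilistic analysis of the (1+1)-evolutionary algorithm. *Evolutionary Computation*, 26(2):299–345, 2018.

[HW19] Hsien-Kuei Hwang and Carsten Witt. Sharp bounds on the runtime of the (1+1) EA via drift analysis and analytic combinatorial tools. In *Proc. of FOGA 2019*. ACM, 2019. arXiv:1906.09047.

[Joh10] Daniel Johannsen. *Random Combinatorial Structures and Randomized Search Heuristics*. PhD thesis, Universität des Saarlandes, 2010.

[Kar68] Samuel Karlin. *Total Positivity*, volume I. Stanford University Press, 1968.

[Lor70] Gary Lorden. On excess over the boundary. *Annals of Mathematical Statistics*, 41(2):520–527, 1970.

[MRC09] Boris Mitavskiy, Jonathan E. Rowe, and Chris Cannings. Theoretical analysis of local search strategies to optimize network communication subject to preserving the total number of links. *International Journal of Intelligent Computing and Cybernetics*, 2(2):243–284, 2009.

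[Wit13] Carsten Witt. Tight bounds on the optimization time of a randomized search heuristic on linear functions. *Combinatorics, Probability & Computing*, 22(2):294–318, 2013.
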